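# The Satisfiability Problem for Boolean Set Theory with a Substitutable and Size Monotone Choice Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total choice on a set $U$ selects a nonempty subset from each nonempty menu $A\subseteq U$. It is *substitutable* if an item rejected from a menu is rejected from all larger menus. It is *size monotone* if its choice sets are finite and their size never drops when the menu grows. These two axioms are standard hypotheses in the theory of stable matching. We prove that under their conjunction the satisfiability problem for unquantified formulae of Boolean set theory with a choice symbol $\mathtt c$ is undecidable. Singletons are not needed: the valid implications between equations in $\varnothing,\cup,\cap,\setminus,\mathtt c$ do not form a recursively enumerable set. If singletons are allowed, the sets of finite cardinalities that a formula can prescribe for a variable are exactly the recursively enumerable sets, and satisfiability is undecidable for a fixed number of choice terms. Both undecidability results persist for substitutable capacity-filling choices on finite sets. The proof forces a choice to encode a finite quotient of a given finitely presented group.

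**Keywords:** Undecidability; choice; substitutability; law of aggregate demand; finite groups.

## 1 Introduction

This paper asks whether reasoning about choice can be automated under the axioms used in market design. A choice assigns to each menu $A$ a set $c(A)\subseteq A$ of selected items, for instance the applicants admitted by a school or the contracts signed by a firm. Two axioms of consistency dominate that literature:

- *contraction consistency* $(\alpha)$, due to Chernoff [11] and known there as *substitutability*;
- *size monotonicity* $(\lambda)$, also called the *law of aggregate demand* [1, 13, 14].

Together they underlie the rural hospitals theorem and the strategy-proofness of deferred acceptance for the proposing doctors [14]. A basic special case is a substitutable choice that always fills a fixed capacity. See [2] for a survey.

Cantone, Giarlotta and Watson [9] introduced the unquantified language $\mathsf{BSTC}$, which has the Boolean set operators, singletons and a choice symbol. They proved its satisfiability problem decidable under each combination of $(\alpha)$ and Sen's axiom $(\beta)$, and NP-complete when the number of choice terms is bounded. They proposed to extend the analysis to further axioms, with a view to automated reasoning in choice theory. Decidability was later obtained for rationalizable choices [8], and Beklemishev [6] has announced that the identities of path-independent choices are decidable.

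We show that this programme cannot be carried out for $(\alpha)$ and $(\lambda)$. Throughout, $(\lambda)$ includes the requirement that choice sets be finite. Call *law* an implication from finitely many equations to one equation, all written with set variables, Boolean operators and the choice symbol. Our main result (Theorem 3) is that the laws implied by $(\alpha)$ and $(\lambda)$ are not recursively enumerable. Thus they have no decision procedure and no sound and complete effective calculus. We then prove that a formula with one singleton can confine the cardinality of a set variable to any prescribed recursively enumerable set (Theorem 4). Hence bounding the number of choice terms does not restore decidability. Both constructions work for every class that lies between the finite substitutable capacity-filling choices and the class of all choices satisfying the two axioms.

The procedures of [9] rest on *lifting* theorems, which describe the partial choices that extend to total ones. Our proof also concerns liftings. Counting rejected items turns a choice into a nonexpansive map between integer grids. We show that finitely many values of such a map can force every lifting to contain a family of integer matrices with prescribed products. On a suitable subspace, these matrices form a finite group.

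Several ingredients have earlier sources. Nonexpansive maps enter stable matching in [12], and their extension problem on graphs is studied in [10]. Our matrices are alternating sign matrices, described by their corner sums as in [16]. The Boolean identity that controls their products comes from Batcher's merging network [4]. The final reduction is from Slobodskoi's theorem on finite groups [17], a strategy used by Kühne and Yashfe for matroid representations [15].

Section 2 gives the background and shows that one choice can simulate many. Section 3 contains the lifting results. Section 4 applies them to the satisfiability problem, and Section 5 concludes.

## 2 Preliminaries on choice theory

**Definition 1.** A *(total) choice* on a nonempty set $U$ is a map $c$ on the subsets of $U$ such that $c(A)\subseteq A$, and $c(A)\neq\emptyset$ whenever $A\ne\emptyset$. Its *rejection map* is $\overline c(A):=A\setminus c(A)$.

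We consider the following axioms, where menus are universally quantified:

- **axiom $(\alpha)$:** $A\subseteq B\implies \overline c(A)\subseteq\overline c(B)$;
- **axiom $(\lambda)$:** $A\subseteq B\implies |c(A)|\le |c(B)|<\infty$.

A choice is *capacity-filling* if there is an integer $q\geq1$ such that $|c(A)|=\min\{q,|A|\}$ for all $A$. Such a choice satisfies $(\lambda)$. As observed in [3], the two axioms imply
$$c(B)\subseteq A\subseteq B\implies c(A)=c(B).\tag{1}$$
Indeed, $(\alpha)$ gives $c(B)\subseteq c(A)$, and $(\lambda)$ gives equality.

**Definition 2.** A *rule* on a finite set $V$ is a map $d$ on the subsets of $V$, with $d(A)\subseteq A$, that satisfies $(\alpha)$ and $(\lambda)$. Empty values are allowed.

Equivalently, adding one item to $A$ either leaves $\overline d(A)$ unchanged or adds one item to it. The next lemma will allow us to use several independent rules in one formula. For a choice $c$ and a set $Z$, put
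$$c_Z(A):=A\cap c(A\cup Z).$$

**Lemma 1.**

(a) *If $c$ is a choice on a finite set satisfying $(\alpha)$ and $(\lambda)$, then every $c_Z$ is a rule.*

(b) *Let $d_1,\dots,d_k$ be rules on a finite nonempty set $V$. There are a capacity-filling choice $c$ satisfying $(\alpha)$ on a finite set $U\supseteq V$, and nonempty sets $Z_1,\dots,Z_k\subseteq U$, such that $d_j(A)=c_{Z_j}(A)$ for all $j$ and all $A\subseteq V$.*

*Proof.* (a) The rejection map $A\cap\overline c(A\cup Z)$ is monotone. If we add to $A$ an item of $Z$, only that item can become rejected. If we add any other item, the new rejections are new rejections of $c$, so there is at most one.

(b) We first merge the rules into one. Let $V=\{1,\dots,n\}$ and $V_t:=\{x\in V:x\le t\}$ for $t\in\mathbb Z$. Let $V'$ be the disjoint union of $V$ and new sets $G_1,\dots,G_k$, each of size $3n$. Given $B\subseteq V'$, choose $j$ maximizing $|B\cap G_j|$. Put $A:=B\cap V$, $p:=|B\cap G_j|$ and $p':=\max_{i\ne j}|B\cap G_i|$, where $\max\emptyset=0$. Define
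$$\overline d(B):=A\cap\Big(\big(\overline{d_j}(A\cup V_{p'})\cap V_{p-2n}\big)\cup V_{p'-n}\Big).$$
In case of a tie we have $p=p'$, so that $V_{p-2n}=\emptyset$ or $V_{p'-n}=V$. Hence the choice of $j$ is immaterial.

Add an item $x$ to $B$. We may use the same $j$ before and after, and then $\overline d(B)$ cannot shrink. It gains at most one item, as the following cases show.

- If $x\notin V$, at most one of $p,p'$ increases, by one. So at most one of the sets $V_{p'},V_{p'-n},V_{p-2n}$ changes, by one item.
- If $x\in V_{p'}$, only $x$ can become rejected.
- If $x\in V\setminus V_{p'}$, then $V_{p'-n}=\emptyset$, and every new rejection is a new rejection of $d_j$.

Thus $d$ is a rule, and $\overline d(A\cup G_j)=\overline{d_j}(A)$ for $A\subseteq V$.

Now let $q:=|V'|$, take a new set $W$ of size $q$, and order $U:=V'\cup W$ linearly with $W$ first. Let $c(B)$ consist of $d(B\cap V')$ and the first $q-|d(B\cap V')|$ remaining items of $B$, or all of them if there are fewer. This choice is capacity-filling. When $B$ grows, the set of remaining items grows and the number of free places does not, so $(\alpha)$ holds. If $W\subseteq B$, all free places go to $W$. Hence the sets $Z_j:=G_j\cup W$ are as required. ∎

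## 3 Liftings

In this section we study a numerical counterpart of the lifting problem. We write $\mathbf e_i$ for the standard basis vectors, $|z|$ for the sum of the coordinates of $z$, and $[0,n]$ for $\{0,\dots,n\}$.

**Definition 3.** A map $F$ from $\mathbb N^k$, or from $[0,n]^k$, to $\mathbb N^m$ is *slow* if every increment $F(z+\mathbf e_i)-F(z)$ is zero or a standard basis vector.

Any sum of distinct components of a slow map is slow. We shall often use the following fact, which we call *tightness*. If $g$ is a slow scalar function, $z\le z'$, and $g(z')-g(z)=|z'|-|z|$, then $g$ increases by one at every step between $z$ and $z'$.

**Definition 4.** A *numerical system* has finitely many variables ranging over $\mathbb N$, among which is a list $\ell_0,\ell_1,\dots$ of *marks*. It consists of:

- the inequalities $\ell_0\le\ell_1\le\cdots$;
- finitely many homogeneous linear equations with integer coefficients;
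- finitely many conditions $F(z)=w$, where $z$ is a $k$-tuple of marks and $w$ is an $m$-tuple of variables.

A *solution* is an assignment that satisfies the inequalities and equations, and for which a single slow map $F\colon\mathbb N^k\to\mathbb N^m$ meets all the conditions.

By naming them with variables, we may use values of $F$ at tuples of marks in the equations.

### 3.1 Lifting of overlapping maps

Let $\mathcal U$ be a finite set of *unknowns*, covered by a family of subsets called *bundles*. A *realization of order $n$* interprets each unknown as a function $[0,n]^4\to\mathbb N$ vanishing at the origin, in such a way that the members of each bundle are the components of a slow map. Bundles may overlap, and the whole family need not be slow. Nevertheless, one slow map can store it.

**Theorem 1.** *From $\mathcal U$ and its bundles one can compute finite sets $I,C\supseteq\mathcal U$ and a finite list of equations with the following properties, where $m:=|C|$.*

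(a) *The equations are homogeneous and linear in $n$ and in the values of a map $F\colon\mathbb N^4\times\mathbb N^I\to\mathbb N^C$ at points with coordinates in $\{0,n,8mn\}$.*

(b) *The realizations of order $n$ are exactly the families $u(z)=F_u(z,8mn\,\mathbf e_u)$, where $F$ is slow and satisfies the equations.*

*Proof.* We define a directed graph on a set $I$ of *stations*. There is a station for each unknown and one for each bundle. For each pair $u\in B$, we add two auxiliary stations and a directed cycle
$$u\to\bullet\to B\to\bullet\to u.$$
The station $u$ and these auxiliary stations *carry* $u$, and the station $B$ carries all members of $B$. Each station $j$ also carries a new symbol $r_j$. Let $C_j$ be the set of symbols carried by $j$, and let $C:=\bigcup_jC_j$.

Let $\Gamma(j)$ consist of $j$ and its immediate predecessors. The graph is bipartite, it has no pair of opposite arcs, and no two stations have two common predecessors. Therefore
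$$|\Gamma(j)\cap\Gamma(j')|\le1\qquad(j\ne j').\tag{2}$$
Put $p_j^-:=8mn\,\mathbf e_j$ and $p_j^+:=8mn\sum_{i\in\Gamma(j)}\mathbf e_i$. The equations are
$$\sum_{\kappa\in C_j}F_\kappa\big((0,0,0,0),p\big)=0,\qquad \sum_{\kappa\in C_j}F_\kappa\big((n,n,n,n),p\big)=4n,\tag{3}$$
for $j\in I$ and $p\in\{p_j^-,p_j^+\}$.

Suppose that $F$ is slow and satisfies (3), and let $z\in[0,n]^4$. By tightness, $\sum_{\kappa\in C_j}F_\kappa(z,p_j^\pm)=|z|$. Since $p_j^-\le p_j^+$, it follows that $F_\kappa(z,p_j^-)=F_\kappa(z,p_j^+)$ for every $\kappa\in C_j$. So if $i\to j$ and $j$ carries $u$, then
$$F_u(z,p_i^-)\le F_u(z,p_j^+)=F_u(z,p_j^-).$$
Going around the cycle of a pair $u\in B$, we get $F_u(z,p_u^-)=F_u(z,p_B^-)$. The members of $B$ are thus components of the slow map $F(\cdot,p_B^-)$, and we have a realization.

Conversely, take a realization. Interpret $r_j$ as $|z|$ minus the sum of the unknowns carried by $j$. Extend all these functions to $\mathbb N^4$ by truncating each argument at $n$. Then each $C_j$ is a slow map, with components bounded by $M:=4n$. For $s\in\mathbb N^I$ and $\kappa\in C$, put
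$$a_\kappa(s):=\max_{i:\,\kappa\in C_i}\max\{s_i-M,0\},\qquad b_\kappa(s):=\min_{j:\,\kappa\in C_j}\ \max_{i\notin\Gamma(j)}s_i,$$
$$H_\kappa(z,s):=\min\big\{a_\kappa(s),\ \max\{\kappa(z),b_\kappa(s)\}\big\}.$$

Fix $s$, and let $P:=\{i:s_i\ge M\}$ and $Q:=\{j:P\subseteq\Gamma(j)\}$. If $H_\kappa(\cdot,s)$ is not constant, then $a_\kappa(s)>0$ and $b_\kappa(s)<M$. In that case $\kappa$ is carried by a station of $P$ and by a station of $Q$. By (2), one of $P,Q$ has at most one element. Hence all nonconstant components belong to a single $C_j$. They are truncations of the functions in $C_j$, so $H(\cdot,s)$ is slow.

Each $H_\kappa$ increases by $0$ or $1$ when a coordinate of $s$ increases by one. To prevent simultaneous increases, number the symbols $\kappa=0,\dots,m-1$ and set
$$F_\kappa(z,s):=H_\kappa\Big(z,\big(\lfloor (s_i+\kappa)/m\rfloor\big)_{i\in I}\Big).$$
A step in $s$ now changes the argument of exactly one component.

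Since different components now read different arguments, we must check the steps in $z$ again. Write $s^\kappa$ for the argument read by component $\kappa$. Coordinatewise, $s^0\le s^\kappa\le s^0+1$. If $F_\kappa(\cdot,s)$ is not constant, then $s_i^\kappa>M$ for some station $i$ carrying $\kappa$, so $s_i^0\ge M$. Moreover, $b_\kappa(s^0)\le b_\kappa(s^\kappa)<M$. The preceding argument therefore applies with $P$ and $Q$ computed from $s^0$. Thus $F$ is slow.

Finally, let $\kappa\in C_j$ and $s=p_j^\pm$. Then $s^\kappa=s/m$, $a_\kappa(s^\kappa)=M$ and $b_\kappa(s^\kappa)=0$. Hence $F_\kappa(z,s)=\kappa(z)$. This gives (3) and recovers the realization. ∎

### 3.2 Lifting of matrix products

Arrange the coordinates $1,2,3,4$ on a cycle, with unordered *sides* $12,23,34,41$. For a side $ij$ with opposite side $kl$, consider the following monotone functions of $\varepsilon\in\{0,1\}^4$:
$$\hat f_{ij}:=\varepsilon_i\wedge\varepsilon_j,\qquad \hat o_{ij}:=\varepsilon_i\vee\varepsilon_j,\qquad \hat h_{ij}:=\hat f_{ij}\vee\hat o_{kl},\qquad \hat t:=\max\{|\varepsilon|-2,0\}.$$
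They satisfy
$$\begin{gathered}\hat f_{ij}+\hat o_{ij}=\varepsilon_i+\varepsilon_j,\qquad \hat h_{ij}+\hat o_{ij}+\hat f_{kl}+(\hat f_{ij}\wedge\hat o_{kl})=|\varepsilon|,\\ \hat h_{ij}+\hat h_{kl}+\hat t=|\varepsilon|.\end{gathered}\tag{4}$$
The last identity says that $\hat h_{ij}$ and $\hat h_{kl}$ are the two largest of the four bits, in some order.

**Definition 5.** A *square of order $n$* is a realization of order $n$ of thirteen unknowns $f_{ij},o_{ij},h_{ij},t$, with bundles
$$\{f_{ij},o_{ij}\},\qquad\{h_{ij},o_{ij},f_{kl}\},\qquad\{h_{ij},h_{kl},t\},$$
in which every unknown $u$ satisfies the *corner conditions* $u(n\varepsilon)=n\,\hat u(\varepsilon)$ for all $\varepsilon\in\{0,1\}^4$.

**Example 1.** Take $n$ points of $\{1,\dots,n\}^4$, no two of which agree in any coordinate. For such a point $p$, let $\varepsilon^p_i(z)=1$ if $p_i\le z_i$, and $\varepsilon^p_i(z)=0$ otherwise. Put $u(z):=\sum_p\hat u(\varepsilon^p(z))$. A step in $z$ changes one bit of one point. By (4), these functions form a square.

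Consider now an arbitrary square. By the corner conditions and monotonicity, $f_{ij}+o_{ij}$ equals $0$ when $z_i=z_j=0$, and $2n$ when $z_i=z_j=n$. By tightness,
$$f_{ij}+o_{ij}=z_i+z_j.$$
Both summands are monotone, so they depend only on $z_i$ and $z_j$. We write $f_{ij}(x,y)$ for the value at $z_i=x$, $z_j=y$. The corner conditions for $f_{ij}$ and $o_{ij}$ give
$$f_{ij}(x,0)=f_{ij}(0,x)=0,\qquad f_{ij}(x,n)=f_{ij}(n,x)=x.\tag{5}$$
Let $A_{ij}$ be the $n\times n$ integer matrix determined by
$$f_{ij}(x,y)=\sum_{x'\le x,\ y'\le y}A_{ij}(x',y').$$
Then $A_{ji}=A_{ij}^{\mathsf T}$, and all row and column sums are $1$. In Example 1 these are permutation matrices. We do not need this to be true in general, because the following identity suffices.

**Lemma 2.** *In every square, $A_{12}A_{23}=A_{14}A_{43}$.*

*Proof.* Fix $z_1$ and $z_3$. By *step $y$* we mean the passage of $z_2$ from $y-1$ to $y$, and by *step $w$* the passage of $z_4$ from $w-1$ to $w$. Let $p(y),q(y)\in\{0,1\}$ be the increments of $f_{12},f_{23}$ at step $y$. Let $p'(w),q'(w)$ be the increments of $f_{14},f_{43}$ at step $w$.

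The function $h_{ij}$ cannot increase together with $o_{ij}$ or $f_{kl}$. This gives the following necessary conditions.

| | increases at step $y$ only if | increases at step $w$ only if |
|---|---|---|
| $h_{12}$ | $p(y)=1$ | $q'(w)=0$ |
| $h_{34}$ | $p(y)=0$ | $q'(w)=1$ |
| $h_{23}$ | $q(y)=1$ | $p'(w)=0$ |
| $h_{41}$ | $q(y)=0$ | $p'(w)=1$ |

By tightness, $h_{ij}+h_{kl}+t=|z|$. Hence we may put
$$T:=h_{12}+h_{34}=h_{23}+h_{41}.$$
Regard $T$ as a function of $(z_2,z_4)$, and consider its mixed difference
$$B(y,w):=T(y,w)-T(y-1,w)-T(y,w-1)+T(y-1,w-1).$$
If $B(y,w)\ne0$, then $h_{12}$ or $h_{34}$ has a nonzero mixed difference there, and the table gives $p(y)\ne q'(w)$. The other decomposition of $T$ gives $q(y)\ne p'(w)$. Setting
$$Y:=\{y:p(y)=1,\ q(y)=0\},\qquad W:=\{w:p'(w)=1,\ q'(w)=0\},$$
we obtain
$$B(y,w)\ne0\implies(y\in Y\iff w\in W).\tag{6}$$

Let $w\in W$. We compute the increment of $T$ at step $w$ for the two extreme values of $z_2$.

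- For $z_2=n$, the corner conditions make $h_{41}$ constantly $n$, and $h_{23}$ does not increase because $p'(w)=1$. The increment is $0$.
- For $z_2=0$, the slow function $h_{12}+f_{34}$ goes from $0$ to $2n$ as its last two arguments go from $(0,0)$ to $(n,n)$. By tightness it increases at step $w$. Since $q'(w)=0$, the increase comes from $h_{12}$, and $h_{34}$ does not increase. The increment is $1$.

Thus $\sum_yB(y,w)=-1$ for every $w\in W$. Exchanging the coordinates $2$ and $4$, we get $\sum_wB(y,w)=-1$ for every $y\in Y$. By (6),
$$|Y|=-\sum_{y\in Y,\ w\in W}B(y,w)=|W|.$$
By (5), $\sum_yp(y)=z_1=\sum_wp'(w)$. Subtracting $|Y|=|W|$ yields
$$\sum_yp(y)q(y)=\sum_wp'(w)q'(w).$$
The two sides are the sums of the entries in the first $z_1$ rows and $z_3$ columns of $A_{12}A_{23}$ and of $A_{14}A_{43}$, respectively. As $z_1$ and $z_3$ are arbitrary, the matrices are equal. ∎

### 3.3 Lifting of group relations

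By naming subwords, any finite presentation of a group $G$ can be effectively put in the following form. The generating set $\Sigma$ contains a symbol $1$ for the identity and is closed under formal inverses, with $1^{-1}=1$. All other defining relations have the form $ab=a'$, with $a,b,a'\in\Sigma$. We write $\mathbf 1_D$ for the indicator vector of a set $D$, and we allow partitions to have empty classes.

**Theorem 2.** *From such a presentation and an integer $N\geq1$ one can compute a numerical system, with variables $\mu(a,r,s)$ for $a\in\Sigma$ and $1\le r,s\le N$ among others, that has the following properties.*

(a) *If $G$ acts on a finite set partitioned into $L_1,\dots,L_N$, then some solution has $\mu(a,r,s)=|L_r\cap aL_s|$ for all $a,r,s$.*

(b) *For every solution there are a partition $L_1,\dots,L_N$ of some set $\{1,\dots,n\}$, a subspace $E\subseteq\mathbb Q^n$ containing all $\mathbf 1_{L_r}$, and an orthogonal representation $\rho$ of $G$ on $E$, such that*
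$$\mu(a,r,s)=\langle\mathbf 1_{L_r},\rho(a)\mathbf 1_{L_s}\rangle\quad\text{for all }a,r,s.$$
*The group $\rho(G)$ is finite, preserves $E\cap\mathbb Z^n$, and fixes $(1,\dots,1)$.*

*Proof.* Let $\mathcal R$ be the following list of formal equalities between words of length two:

- $ab=ab$, $\;aa^{-1}=bb^{-1}$ and $a1=1a$, for all $a,b\in\Sigma$;
- $ab=a'1$, for each defining relation $ab=a'$.

Throughout the proof, $(i,j,k,l)$ ranges over the listings of the four coordinates in cyclic order, in either direction.

For adjacent $i,j$ and $a\in\Sigma$, take unknowns $f^a_{ij}$ and $o^a_{ij}$, identified with $f^{a^{-1}}_{ji}$ and $o^{a^{-1}}_{ji}$ respectively. For each $(i,j,k,l)$ and each equality $ab=a'b'$ in $\mathcal R$, we require that
$$f^a_{ij},\quad f^b_{jk},\quad f^{a'}_{il},\quad f^{b'}_{lk},$$
together with the corresponding unknowns $o$ and five new unknowns, form a square of order $n$.

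Take marks $0=\ell_0\le\dots\le\ell_N=n\le\ell_{N+1}=8mn$, with $m$ given by Theorem 1 for these unknowns and bundles. We further require
$$f^1_{ij}(\ell_r,\ell_r)=\ell_r\qquad(1\le r\le N),\tag{7}$$
$$\mu(a,r,s)=f^a_{12}(\ell_r,\ell_s)-f^a_{12}(\ell_{r-1},\ell_s)-f^a_{12}(\ell_r,\ell_{s-1})+f^a_{12}(\ell_{r-1},\ell_{s-1}),\tag{8}$$
where the omitted arguments are $0$. By Theorem 1, all these requirements constitute a numerical system.

(a) Identify the set on which $G$ acts with $\{1,\dots,n\}$, so that $L_r=\{\ell_{r-1}+1,\dots,\ell_r\}$. For the square attached to $(i,j,k,l)$ and $ab=a'b'$, apply Example 1 to the points
$$(p_i,p_j,p_k,p_l)=(abx,\ bx,\ x,\ b'x),\qquad 1\le x\le n.$$
In every square containing it, $f^a_{ij}(z)$ is the number of $x$ with $ax\le z_i$ and $x\le z_j$. So the squares agree on their shared unknowns. Equation (7) holds, and (8) gives the stated values.

(b) Let $A^a_{ij}$ be the matrix of $f^a_{ij}$. Its transpose is $A^{a^{-1}}_{ji}$. By Lemma 2 and the symmetry of Definition 5,
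$$A^a_{ij}A^b_{jk}=A^{a'}_{il}A^{b'}_{lk}\qquad\text{for each equality }ab=a'b'\text{ in }\mathcal R.\tag{9}$$
We look for subspaces on which these matrices are isometries. Put $S^a_{ij}:=A^a_{ij}(A^a_{ij})^{\mathsf T}$. Two applications of (9) give
$$S^a_{ij}A^b_{il}=A^a_{ij}A^{a^{-1}}_{ji}A^b_{il}=A^a_{ij}A^{a^{-1}}_{jk}A^b_{kl}=A^b_{il}A^{b^{-1}}_{lk}A^b_{kl}=A^b_{il}S^{b^{-1}}_{lk}.\tag{10}$$
The last expression does not involve $a$. Therefore:

$(\ast)$ *the matrices $S^a_{ij}$, for $a\in\Sigma$, agree on the range of each $A^b_{il}$.*

Let $E_i\subseteq\mathbb Q^n$ be the space of vectors fixed by $S^a_{ij}$ for all $a\in\Sigma$ and both neighbours $j$ of $i$. We claim that $A^b_{il}$ maps $E_l$ into $E_i$. Let $v\in E_l$ and $v':=A^b_{il}v$. By (10), $S^a_{ij}v'=v'$ for all $a$. In particular, $v'$ lies in the range of $A^1_{ij}$. Applying $(\ast)$ with $j$ and $l$ exchanged, we get
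$$S^a_{il}v'=S^b_{il}v'=A^b_{il}S^{b^{-1}}_{li}v=v'$$
for all $a$, which proves the claim. By the definition of these spaces, $A^b_{il}$ is then an isometry of $E_l$ onto $E_i$, inverted by its transpose.

Let $\chi_r$ be the indicator vector of $\{1,\dots,\ell_r\}$. From (5), (7) and slowness we get $f^1_{ij}(x,\ell_r)=\min\{x,\ell_r\}$. This means that $A^1_{ij}\chi_r=\chi_r$ for all adjacent $i,j$. By $(\ast)$, $S^a_{ij}\chi_r=S^1_{ij}\chi_r=\chi_r$, so $\chi_r$ belongs to every $E_i$.

By (9) for the equality $11=11$, the isometries $A^1_{ij}$ identify the four spaces consistently with $E:=E_1$. These identifications preserve integer vectors and fix each $\chi_r$. Each $A^a_{ij}$ becomes an orthogonal transformation $\rho_{ij}(a)$ of $E$.

The equalities $a1=a1$, $\;a1=1a$ and $1a=1a$ give
$$\rho_{ij}(a)=\rho_{il}(a)=\rho_{lk}(a)=\rho_{jk}(a).$$
Hence $\rho(a):=\rho_{ij}(a)$ does not depend on $i$ and $j$. By (9), $\rho$ respects inverses and the defining relations, so it is a representation of $G$.

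With $L_r:=\{\ell_{r-1}+1,\dots,\ell_r\}$, equation (8) gives the formula for $\mu$. All our matrices are integral and have row sums $1$, so $\rho(G)$ preserves $E\cap\mathbb Z^n$ and fixes $(1,\dots,1)$. Finally, $E$ has a basis of integer vectors, and there are only finitely many integer vectors of any given length. Thus $\rho(G)$ is finite. ∎

## 4 The satisfiability problem under axioms $(\alpha)$ and $(\lambda)$

### 4.1 Syntax and semantics of $\mathsf{BSTC}$

We recall the language of [9]. *Terms* are built from set variables, $\varnothing$, and singletons $\{x\}$ of individual variables, by means of $\cup,\cap,\setminus$ and $\mathtt c(\cdot)$. Those of the form $\mathtt c(T)$ are *choice terms*. *Formulae* are propositional combinations of atoms $T_1=T_2$ and $T_1\subseteq T_2$. We regard the latter as the equation $T_1\setminus T_2=\varnothing$.

A *model* of a formula consists of a nonempty set $U$, a total choice on $U$ interpreting $\mathtt c$, and values for the variables that make the formula true. Definition 1 sets $c(\emptyset)=\emptyset$, whereas [9] defines choices on nonempty menus only. This difference does not affect our reductions, since all arguments of $\mathtt c$ are nonempty in the models we construct.

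**Definition 6.** A class $\mathcal K$ of total choices is *admissible* if all its members satisfy $(\alpha)$ and $(\lambda)$, and it contains every capacity-filling choice on a finite set that satisfies $(\alpha)$. A *$\mathcal K$-model* is a model whose choice lies in $\mathcal K$. For the largest admissible class we speak of *$(\alpha,\lambda)$-models*.

**Lemma 3.** *Given an $(\alpha,\lambda)$-model of $\varphi$ and a finite subset $U_0$ of its universe, the restriction of the model to some finite set $U'\supseteq U_0$ is an $(\alpha,\lambda)$-model of $\varphi$.*

*Proof.* Let $U'$ be a finite nonempty set that includes $U_0$ and the values of all choice terms of $\varphi$, and contains the values of its individual variables and a witness to the failure of each false atom. Intersect the values of the set variables with $U'$. By induction, using (1), the new value of each term of $\varphi$ is its old value intersected with $U'$. So every atom keeps its truth value. ∎

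### 4.2 Expressing numerical systems

**Lemma 4.** *From a numerical system one can compute a conjunction $\Phi$ of singleton-free equations, with a set variable $X_v$ for each numerical variable $v$, such that:*

(a) *in every finite $(\alpha,\lambda)$-model of $\Phi$, the numbers $|X_v|$ form a solution;*

(b) *every solution arises in this way from a finite model whose choice is capacity-filling and satisfies $(\alpha)$.*

*Proof.* By Lemma 1, we may use any number of symbols for rules on a common finite set. At the end we replace each $d(T)$ by $T\cap\mathtt c(T\cup Z_d)$, with a new set variable $Z_d$ for each symbol $d$.

*Comparison of sizes.* We express $|S|\le|S'|$ by
$$d(S)=S\ \wedge\ d(S\cup S')\subseteq S',$$
where $d$ is a new rule symbol. These equations imply the inequality by $(\lambda)$. Conversely, if $|S|\le|S'|$, order the universe with $S'$ first, and let $d(A)$ be the first $\min\{|S|,|A|\}$ items of $A$.

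*Linear equations.* Write an equation as an equality between two sums of variables, with repetitions allowed. Take new pairwise disjoint sets having the sizes of the summands, and require that the two unions have the same size.

*Conditions on $F\colon\mathbb N^k\to\mathbb N^m$.* Take pairwise disjoint sets $P_1,\dots,P_k,Y_1,\dots,Y_m$, and let $Y:=\bigcup_\kappa Y_\kappa$. For each $i$, take a chain $P_{i,0}\subseteq P_{i,1}\subseteq\cdots$ ending in $P_i$, with $|P_{i,r}|=|X_{\ell_r}|$. Using one new rule symbol $d$ for all the conditions, express $F(\ell_{r_1},\dots,\ell_{r_k})=(w_1,\dots,w_m)$ by
$$\big|Y_\kappa\setminus d(P_{1,r_1}\cup\dots\cup P_{k,r_k}\cup Y)\big|=|X_{w_\kappa}|\qquad(1\le\kappa\le m).$$

To prove (a), order each $P_i$ so that the sets $P_{i,r}$ are initial segments. Let $P(z)$ consist of the first $\min\{z_i,|P_i|\}$ items of each $P_i$. Since $d$ is a rule, $F_\kappa(z):=|Y_\kappa\cap\overline d(P(z)\cup Y)|$ defines a slow map, and this map meets the conditions.

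To prove (b), take a solution and a corresponding slow map $F$. Choose ordered sets of the required sizes, with $|Y_\kappa|=F_\kappa(|P_1|,\dots,|P_k|)$. Let $Y(w)$ consist of the first $w_\kappa$ items of each $Y_\kappa$, and put
$$\overline d(A):=A\cap Y\big(F(|A\cap P_1|,\dots,|A\cap P_k|)\big).$$
This map is monotone. Adding an item of some $P_i$ causes at most one new rejection, because $F$ is slow. Adding any other item can only cause its own rejection. So $d$ is a rule with the required values. ∎

### 4.3 Formulae without singletons

Recall that a *law* is a formula $\Phi\Rightarrow T_1=T_2$ without individual variables, where $\Phi$ is a conjunction of equations. It is *valid in $\mathcal K$* if its negation has no $\mathcal K$-model.

We use the following theorem of Slobodskoi [17]; see also [7, Section 2]. *No algorithm decides, given a finite presentation of a group and a word $w$ in its generators, whether $w$ has trivial image in every finite quotient of the group.* The instances with a nontrivial image in some finite quotient can be enumerated by search. Hence the remaining instances are not recursively enumerable.

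**Theorem 3.** *For every admissible class $\mathcal K$, the set of laws valid in $\mathcal K$ is not recursively enumerable. In particular, satisfiability in $\mathcal K$-models is undecidable, even for singleton-free conjunctions of equations and one negated equation.*

*Proof.* Given a presentation of a group $G$ and a word $w$, we may assume that the presentation has the form of Section 3.3 and that $w\in\Sigma$. Take the system of Theorem 2 with $N=2$, and add the equation $\mu(w,1,1)=0$. Let $\Phi$ be its translation by Lemma 4, and put $X:=X_{\mu(1,1,1)}$. We show that the law
$$\Phi\implies X=\varnothing$$
fails in $\mathcal K$ if and only if $w$ has nontrivial image in some finite quotient of $G$.

Suppose that $w$ has nontrivial image in a finite quotient. Let $G$ act on that quotient by left multiplication, and let $L_1$ consist of the identity alone. Then $L_1\cap wL_1=\emptyset$. Theorem 2(a) and Lemma 4(b) give a $\mathcal K$-model of $\Phi$ with $|X|=1$.

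Conversely, suppose that the law fails in $\mathcal K$. By Lemma 3, it fails in a finite $(\alpha,\lambda)$-model. Lemma 4(a) and Theorem 2(b) give a representation $\rho$ with finite image and a nonzero vector $\mathbf 1_{L_1}$ orthogonal to $\rho(w)\mathbf 1_{L_1}$. Hence $\rho(w)$ is not the identity. ∎

**Corollary 1.** *No effective calculus derives exactly the laws implied by $(\alpha)$ and $(\lambda)$. Every law not implied by these axioms has a finite counterexample satisfying them, but no computable function of the law bounds the size of the smallest one.*

*Proof.* Such a calculus would enumerate the valid laws. Finite counterexamples exist by Lemma 3, and a computable bound would decide validity by exhaustive search. ∎

### 4.4 Formulae with a bounded number of choice terms

The *$\mathcal K$-spectrum* of a set variable $X$ in a formula $\varphi$ is the set of finite values of $|X|$ in the $\mathcal K$-models of $\varphi$.

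**Theorem 4.** *For every recursively enumerable $R\subseteq\mathbb N$ there are a conjunction of equations $\varphi$, with one individual variable, and a set variable $X$ whose $\mathcal K$-spectrum in $\varphi$ is $R$ for every admissible $\mathcal K$. Conversely, every spectrum over the $(\alpha,\lambda)$-models is recursively enumerable.*

*Proof.* The converse follows from Lemma 3, by enumerating finite models.

Fix $R$. We use the standard simulation of a Turing machine by a cellular automaton. There are a finite alphabet $\Theta$, containing four distinct letters $\triangleright,\mathtt 1,\mathtt 0,\top$, and a local rule $\delta\colon\Theta^3\to\Theta\setminus\{\triangleright,\mathtt 1,\mathtt 0\}$, whose iteration on the cyclic word $\triangleright\mathtt 1^\nu\mathtt 0^j$, with $j\ge1$, behaves as follows:

1. if $\top$ ever appears, then $\nu\in R$;
2. if $\nu\in R$ and $j$ is large enough, then eventually all letters are $\top$.

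To obtain $\delta$, take a deterministic machine that accepts $R$ in unary, starts on $\triangleright$, and never moves to the left of it. The first step replaces the three initial letters by working copies. A head that runs around the cycle is erased. An accepting head produces $\top$, which persists and spreads.

*The formula.* Put in the form of Section 3.3 the presentation
$$G:=\langle\,\mathsf h,\mathsf v,\mathsf b,\mathsf t\mid \mathsf{hv}=\mathsf{vh},\ \ \mathsf b^2=\mathsf h,\ \ \mathsf t\mathsf b\mathsf t^{-1}=\mathsf h\,\rangle.$$
The generators $\mathsf h$ and $\mathsf v$ will move through space and time. The last two relations, which define a Baumslag–Solitar group [5], will exclude copies of $\mathtt 1$ outside the input.

Index the classes of a partition by the quadruples $(\mathit{own},\mathit{left},\mathit{right},\mathit{next})\in\Theta^4$ such that:

- if $\mathit{own}\in\{\triangleright,\mathtt 1\}$, then $\mathit{right}\in\{\mathtt 1,\mathtt 0\}$;
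- if $\mathit{own}=\mathtt 0$, then $\mathit{right}\in\{\mathtt 0,\triangleright\}$;
- if $\mathit{own}=\mathtt 1$, then $\mathit{left}\in\{\triangleright,\mathtt 1\}$;
- if $\mathit{own}\ne\top$, then $\mathit{next}=\delta(\mathit{left},\mathit{own},\mathit{right})$.

For $\sigma\in\Theta$, let $D_\sigma,D^{\rm left}_\sigma,D^{\rm right}_\sigma,D^{\rm next}_\sigma$ be the unions of the classes whose first, second, third or fourth entry, respectively, is $\sigma$.

In the setting of Theorem 2(b), for unions of classes $D$ and $D'$, the numbers $\langle\mathbf 1_{D'},\rho(a)\mathbf 1_D\rangle$, $|D|$ and $|D'|$ are sums of variables $\mu$. Write "$aD=D'$" for the equations stating that these three sums coincide. Since $\rho(a)$ is orthogonal, they imply $\rho(a)\mathbf 1_D=\mathbf 1_{D'}$. Add to the system of Theorem 2 the equations
$$\mathsf hD_\sigma=D^{\rm left}_\sigma,\qquad \mathsf hD^{\rm right}_\sigma=D_\sigma,\qquad \mathsf vD^{\rm next}_\sigma=D_\sigma\qquad(\sigma\in\Theta),\tag{11}$$
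$$\langle\mathbf 1_{D_{\mathtt 1}},\rho(\mathsf b)\mathbf 1_{D_{\mathtt 1}}\rangle=0.\tag{12}$$
Add also two variables equal to $|D_{\mathtt 1}|$ and $|D_\triangleright|$. Lemma 4 gives a formula $\Phi$, in which these two variables correspond to set variables $X$ and $X'$. Let $\varphi$ be $\Phi\wedge X'=\{x\}$.

*Every $\nu\in R$ is in the spectrum.* Choose a sufficiently large odd length $\omega>2\nu$ for the initial word, and a time $\tau$ at which all letters are $\top$. Write this run on $\mathbb Z_\omega\times\mathbb Z_{\tau+1}$, and classify each cell by its own letter and those of its left, right and next neighbours. Let $\mathsf v$ add $1$ to the second coordinate. Let $\mathsf h,\mathsf b,\mathsf t$ act on the first coordinate by
$$i\mapsto i+1,\qquad i\mapsto i+\tfrac{\omega+1}2,\qquad i\mapsto 2i.$$
This is an action of $G$ satisfying (11). It satisfies (12) because $D_{\mathtt 1}=\{1,\dots,\nu\}\times\{0\}$ and $\omega>2\nu$. Also $|D_\triangleright|=1$. Theorem 2(a) and Lemma 4(b) give a $\mathcal K$-model of $\varphi$ with $|X|=\nu$.

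*Every element of the spectrum is in $R$.* By Lemma 3, it suffices to consider a finite $(\alpha,\lambda)$-model of $\varphi$. Apply Lemma 4(a) and Theorem 2(b), and let $D_\triangleright=\{p_0\}$. Then $\mathbf e_{p_0}\in E$. Each of its images under $\rho(G)$ is an integer vector of length $1$ and coordinate sum $1$, hence a standard basis vector. So $G$ acts on a set of coordinates containing $p_0$, with $\rho(g)\mathbf e_p=\mathbf e_{gp}$.

By (11) and orthogonality, the entries $\mathit{left},\mathit{right},\mathit{next}$ of a point $p$ of this orbit are the letters of $\mathsf h^{-1}p,\ \mathsf hp,\ \mathsf vp$. Since $\triangleright$ occurs only once, the $\mathsf h$-cycle of $p_0$ reads $\triangleright\mathtt 1^\nu\mathtt 0^j$ for some $\nu\ge0$ and $j\ge1$. Since $\mathsf h$ and $\mathsf v$ commute, its successive images under $\mathsf v$ follow the run of $\delta$ until $\top$ appears. Some positive power of $\mathsf v$ returns to $p_0$, whereas $\delta$ never produces $\triangleright$. So $\top$ does appear, and $\nu\in R$.

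It remains to show that $J:=D_{\mathtt 1}\setminus\{\mathsf hp_0,\dots,\mathsf h^\nu p_0\}$ is empty. By (11), $\rho(\mathsf h)$ sends the indicator of $D_\triangleright\cup D_{\mathtt 1}$ to that of $D^{\rm left}_\triangleright\cup D^{\rm left}_{\mathtt 1}$. The latter set therefore has $|D_{\mathtt 1}|+1$ elements. It includes $D_{\mathtt 1}$ and contains $\mathsf h^{\nu+1}p_0\notin D_{\mathtt 1}$, so it has no other elements. Subtracting the contributions of $p_0,\dots,\mathsf h^\nu p_0$, we obtain
$$\rho(\mathsf h)\mathbf 1_J=\mathbf 1_J.$$
In the finite group $\rho(G)$, the element $\rho(\mathsf b)$ is conjugate to its square $\rho(\mathsf h)$. They have the same order, so $\rho(\mathsf b)$ is a power of $\rho(\mathsf h)$ and also fixes $\mathbf 1_J$. Consequently, $\rho(\mathsf b)\mathbf 1_{D_{\mathtt 1}}$ is the sum of $\mathbf 1_J$ and $\nu$ standard basis vectors. The left side of (12) is then at least $|J|$. Thus $J=\emptyset$, and $|X|=\nu\in R$. ∎

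**Corollary 2.** *There is an integer $k$ such that, for every admissible $\mathcal K$, satisfiability in $\mathcal K$-models is undecidable for $\mathsf{BSTC}$-formulae with at most $k$ choice terms.*

*Proof.* Apply Theorem 4 to an undecidable recursively enumerable set $R$. For $\nu\ge1$, the formula
$$\varphi\ \wedge\ X=\{x_1\}\cup\dots\cup\{x_\nu\}\ \wedge\bigwedge_{i<j}\{x_i\}\ne\{x_j\}$$
has the same choice terms as $\varphi$. It has a $\mathcal K$-model if and only if $\nu\in R$. ∎

## 5 Conclusions

Satisfiability for $\mathsf{BSTC}$ is decidable under substitutability alone [9]. We have shown that it becomes undecidable once size monotonicity is added, and that the equational implications valid under the two axioms admit no effective axiomatization. The same is true of substitutable capacity-filling choices on finite sets.

Two questions remain open here. Our laws have premises, so Theorem 3 does not settle whether the *identities* implied by $(\alpha)$ and $(\lambda)$ are decidable. Moreover, our constructions use the full freedom of substitutable capacity-filling choices. They do not cover narrower classes, such as the choices induced by gross substitutes valuations, for which a decision procedure may still exist.
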